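# Abstraction of Linear Consensus Networks with Order-Optimal Accuracy at All Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction of a consensus network on $n$ nodes keeps at most $dn/2$ of its links and reweights them. Siami and Motee showed that this can be done with relative loss $\sqrt{8d}/(d+2)$ in every homogeneous systemic performance measure. We prove that the node-level dynamics can be preserved with error of order $1/d$, rather than $1/\sqrt d$. Call a node, or the difference of two nodes, a port. For every connected undirected network and all $d$ above a constant threshold, one abstraction reproduces the transfer function between any two ports at all frequencies. The error is $O(1/d)$ relative to the geometric mean of the two port gains at that frequency. The constant depends neither on $n$ nor on the weights, and the order $1/d$ is optimal. As a consequence, the variance of every state and of every pairwise disagreement has relative error $O(1/d)$ at all times. For any fixed $\eta>0$ and all large $d$, the same abstraction can be chosen to lose at most $(2+\eta)/\sqrt d$ in every homogeneous systemic measure. These are existence results.

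## I. Introduction

A sparse substitute for a dense dynamical network is cheaper to simulate and to implement. Its usefulness depends on which predictions survive the substitution. An engineer may need a global performance index, but also the response of one agent to a disturbance at another, or the growth of a local error during a transient.

Siami and Motee [1] formalized the first requirement for linear consensus networks. Their main theorem [1, Thm. 4] states that, for $d>2$, every network has a reweighted subnetwork with at most $dn/2$ links that preserves all homogeneous systemic measures within relative error $\sqrt{8d}/(d+2)$. It rests on the spectral sparsifiers of Batson, Spielman, and Srivastava [2]. For this whole class of measures the order $1/\sqrt d$ is necessary [2, Sec. 4]. The leading constant $\sqrt8$ exceeds the value $2$ that Ramanujan graphs attain for the complete graph; see [3].

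Smaller errors are known for static quantities. Dinitz, Krauthgamer, and Wagner [4] conjectured that $n/\varepsilon$ links, up to logarithmic factors, preserve all effective resistances within $1\pm\varepsilon$. Chu et al. [5] established this, and Lau, Wang, and Zhou [6] obtained $O(n\varepsilon^{-1}\log^{3.5}n)$ links for unweighted graphs. Effective resistances describe a network at frequency zero. For the whole frequency response, the best earlier guarantee that we know is the $O(1/\sqrt d)$ bound implied by spectral approximation.

The goal of this paper is to obtain the order $1/d$ at every frequency, with no logarithmic factor. Our contributions, for connected undirected networks and large $d$, are threefold. First, we construct one abstraction whose transfer functions between nodes and node differences all have normalized error $O(1/d)$, and we show that this order is optimal. Second, we transfer the bound to the time domain. Third, we show that this accuracy requires no sacrifice in the guarantee of [1]. The same abstraction has loss at most $(2+\eta)/\sqrt d$ in every homogeneous systemic measure, and loss $O(q/d)$ in the zeta measure of order $q$.

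Several ingredients are borrowed. Sparsification by partial rounding is due to Reis and Rothvoss [7]. Degree constraints were added to it in [8], and eigenvalue counting is used to find rounding directions in [6]. The second-order expansion in Lemma 1 follows the static argument of [5]. Our barrier contains a variance term that vanishes on rounded coordinates. This idea comes from potentials related to Lehner's formula [9], developed by Ezeunala and Jiang (see [10]), by Jadbabaie, Saberi, and Sra [10], and by Kathuria [11]. We also use the freezing of tight constraints from [12], the emulator of Thorup and Zwick [13], and Dudley's chaining. The main new step is Theorem 1, which shows that the responses of all ports at all frequencies together cost no more to preserve than $O(n)$ fixed vectors.

## II. Notation and Preliminaries

Graphs are finite, simple, and undirected. They have $n\ge2$ nodes, link weights $w_e>0$, and weighted degrees $d_i$. The standard basis vectors are $\mathbf e_i$, and $\jmath=\sqrt{-1}$. For a link $e=\{i,j\}$ let $b_e=\mathbf e_i-\mathbf e_j$, with an arbitrary orientation. The Laplacian is $L=\sum_e w_eb_eb_e^T$, its pseudoinverse is $L^\dagger$, and $L^{\dagger/2}=(L^\dagger)^{1/2}$.

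In a connected graph, the effective resistance is $r_{ij}=\|L^{\dagger/2}(\mathbf e_i-\mathbf e_j)\|^2$. Foster's identity reads $\sum_e w_er_e=n-1$.

We write $\|z\|_Z^2=z^TZz$, and $\|\cdot\|_F$ is the Frobenius norm. Constants in $O(\cdot)$ are absolute unless stated otherwise. A positive semidefinite quadratic form with trace $T$ is at most $\alpha\|h\|^2$ on a subspace of codimension at most $T/\alpha$.

Let $\Sigma=\{s\in\mathbb C\setminus\{0\}:|\arg s|\le3\pi/4\}$. Since $\cos(3\pi/8)>1/3$,
$$|s+\lambda|\ge(|s|+\lambda)/3\qquad(s\in\Sigma,\ \lambda\ge0).\tag{1}$$

## III. Problem Statement

### A. Network model

The network $\mathfrak N(L)$ has a connected coupling graph and dynamics
$$\dot x=-Lx+\xi,\qquad y=M_nx,$$
where $M_n$ is the centering matrix. The transfer matrix from $\xi$ to $x$ is $H(s)=(sI+L)^{-1}$. A hat marks the corresponding object of a second network.

A *port* is a vector $\mathbf e_i$ (a node port) or $\mathbf e_i-\mathbf e_j$ with $i\ne j$ (a pair port). Its *gain* is
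$$g_b(\sigma)=b^TH(\sigma)b,\qquad\sigma>0,$$
which decreases in $\sigma$. We abbreviate $g_{\mathbf e_i}$ to $g_i$. For a pair port, $g_b(\sigma)$ tends to $r_{ij}$ as $\sigma\to0$.

### B. Homogeneous systemic performance measures

As in [1], a homogeneous systemic measure of order $-\alpha<0$ is a nonnegative convex function $\rho$ of $L$ that is nonincreasing in the semidefinite order and satisfies $\rho(cL)=c^{-\alpha}\rho(L)$. Its normalized index is $\Pi_\rho=\rho^{1/\alpha}$. Examples are the zeta measures $\zeta_q(L)=(\sum_{k\ge2}\lambda_k^{-q})^{1/q}$ for $q\ge1$, where the $\lambda_k$ are the Laplacian eigenvalues.

### C. Network abstraction problem

The network $\mathfrak N(\hat L)$ is an *$(\epsilon,d)$-abstraction* of $\mathfrak N(L)$ if it has at most $dn/2$ links and the loss $|\Pi_\rho(L)-\Pi_\rho(\hat L)|/\Pi_\rho(\hat L)$ is at most $\epsilon$ for every such $\rho$. By [1, Thm. 3], the second condition is equivalent to
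$$(1-\epsilon)L\preceq\hat L\preceq(1+\epsilon)L.\tag{2}$$

**Definition 1.** The *port error* of $\mathfrak N(\hat L)$ is
$$\operatorname{err}(L,\hat L)=\sup_{s\in\Sigma}\ \max_{\text{ports }b,b'}\ \frac{|b^T(H(s)-\hat H(s))b'|}{\sqrt{g_b(|s|)\,g_{b'}(|s|)}}.$$

The normalization varies with the frequency, so small port error also constrains channels whose gain is small. We seek an abstraction with port error $O(1/d)$. The next lemma reduces this to a linear problem for the *port responses*
$$\psi_b(s)=\frac{L^{1/2}H(s)b}{\sqrt{g_b(|s|)}},\qquad\Psi=\{\psi_b(s):b\text{ a port},\ s\in\Sigma\}.$$
By (1), these vectors have norm at most $3$. For $s>0$ they have norm at most $1$.

**Lemma 1.** Suppose that (2) holds with $\epsilon<1$, and let $E=L^{\dagger/2}(\hat L-L)L^{\dagger/2}$. Then
$$\operatorname{err}(L,\hat L)\le\sup_{\psi,\psi'\in\Psi}|\psi^TE\psi'|+\frac{27\epsilon^2}{1-\epsilon}.$$

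*Proof.* Put $\Delta=\hat L-L=L^{1/2}EL^{1/2}$. The resolvent identity gives $H-\hat H=H\Delta H-H\Delta\hat H\Delta H$. We have $\|E\|\le\epsilon$, and (1) and (2) give $\|L^{1/2}\hat H(s)L^{1/2}\|\le3/(1-\epsilon)$. Multiply the identity by $b^T$ and $b'$, and normalize. ∎

## IV. Complexity of the Port Responses

For $S\subset\mathbb C^n$, let $\operatorname{hull}S$ be the closure of the set of finite combinations $\sum c_zz$ with $z\in S$, $c_z\in\mathbb C$, and $\sum|c_z|\le1$. Define the *cost*
$$\kappa(S)=\inf\Big\{\sum_{y\in\mathcal Y}\|y\|^8:\ \mathcal Y\text{ a countable family},\ S\subset\operatorname{hull}\mathcal Y\Big\}.$$
The cost is subadditive under countable unions. Moreover, $\kappa(\operatorname{hull}S)=\kappa(S)$ and $\kappa(cS)=|c|^8\kappa(S)$. We will show that $\kappa(\Psi)=O(n)$.

### A. Coverings and filters

**Lemma 2.**

(a) Suppose that $S$ lies in a centered ball of radius $O(1)$, and that for every $\tau\le1/4$ it is covered by $N\tau^{-6}$ balls of radius $O(\tau)$. Then $\kappa(S)=O(N)$.

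(b) Let $F(s)=LH(s)$ and $FS=\{F(s)z:s\in\Sigma,\ z\in S\}$. Then $\kappa(FS)=O(\kappa(S))$.

*Proof.* (a) For $l\ge2$, choose an $O(2^{-l})$-net of $S$ with at most $N2^{6l}$ points. Take $\{0\}$ at level $1$. For each net point at level $l$, form its difference from a nearest point at level $l-1$, and multiply this difference by $c\,2^{l/8}$, where $c=\sum_l2^{-l/8}$. By telescoping, the hull of the resulting family contains all net points, and hence $S$. The sum of eighth powers is $O(N\sum_l2^{6l+l-8l})=O(N)$.

(b) By linearity and subadditivity, it suffices to show that $\kappa(F\{z\})=O(1)$ for a unit vector $z$. By (1), the function $\lambda/(\lambda+re^{\jmath\vartheta})$ has $r$-derivative at most $9\lambda/(\lambda+r)^2$ in modulus, and $\vartheta$-derivative at most $9/4$. Therefore
$$\|F(re^{\jmath\vartheta})z-F(r'e^{\jmath\vartheta})z\|^2\le81\,|z^*F(r)z-z^*F(r')z|.$$
The quantity $z^*F(r)z$ lies in $[0,1]$. Thus $O(\tau^{-2})$ radii and $O(\tau^{-1})$ angles give a $\tau$-net, and (a) applies. ∎

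### B. Pair ports at frequency zero

**Lemma 3.** The set $\Psi_0=\{L^{\dagger/2}(\mathbf e_i-\mathbf e_j)/\sqrt{r_{ij}}:i\ne j\}$ has cost $O(n)$.

*Proof.* We use the construction of [13]. Let $A_0$ consist of the $n$ points $L^{\dagger/2}\mathbf e_i$. Obtain $A_{l+1}$ by keeping each point of $A_l$ independently with probability $2^{-17}$. For $z\in A_l$, order the other points of $A_l$ by distance from $z$. *List* them up to and including the first one in $A_{l+1}$, or list all of them if there is none. For each listed $z'$, put $4^l(z-z')/\|z-z'\|$ into $\mathcal Y$.

The expected value of $\sum_{\mathcal Y}\|y\|^8$ is at most $\sum_l2^{16l}\cdot n2^{-17l}\cdot2^{17}=2^{18}n$. Fix an outcome that satisfies this bound and in which $A_l$ is eventually empty.

Take distinct $z,z'\in A_l$. If neither lists the other, then they list points $\bar z,\bar z'\in A_{l+1}$, respectively, at distance at most $\|z-z'\|$. In that case
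$$z-z'=(z-\bar z)-(z'-\bar z')+(\bar z-\bar z'),\qquad\|\bar z-\bar z'\|\le3\|z-z'\|.$$
Start at level $0$ and repeat until the two points coincide or one lists the other. This writes each element of $\Psi_0$ as a combination of $\mathcal Y$ whose coefficients have absolute sum at most $\sum_l2(3/4)^l=8$. ∎

### C. Node ports at positive frequencies

The gain of a node passes through infinitely many scales. The next lemma shows that, at any fixed accuracy, only $O(n)$ combinations of a location and a scale matter.

**Lemma 4.** The set $\Psi_1=\{\psi_{\mathbf e_i}(\sigma):1\le i\le n,\ \sigma>0\}$ has cost $O(n)$.

*Proof.* Use the metric $\varrho(i,j)=\sqrt{r_{ij}}$. For $k\in\mathbb Z$, choose nested node sets $T_{k+1}\subset T_k$, where $T_k$ is maximal among sets with pairwise distances greater than $2^k$. Assign each node to a nearest point of $T_k$. This gives *cells* of level $k$, each of radius at most $2^k$ about its center. Fix $\tau\le1/4$. Call a level-$k$ cell $\mathcal K$ *quiet* if the total weight of the links leaving it satisfies $w(\partial\mathcal K)\le\tau^44^{-k}$.

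*Step 1: few cells are not quiet.* Call a level-$k$ cell *crowded* if another point of $T_k$ lies within $3\cdot2^k$ of its center. For a crowded center in $T_{k+3}$, that other point lies in $T_k\setminus T_{k+3}$, and distinct such centers give distinct points. Thus level $k$ has at most $2|T_k\setminus T_{k+3}|$ crowded cells. Over all levels there are at most $6n$.

Every link leaving an uncrowded level-$k$ cell has $r_e>4^k$. A link leaves at most two cells of each level. Foster's identity therefore gives
$$\sum_k\ \sum_{\mathcal K\text{ uncrowded}}4^kw(\partial\mathcal K)\le\frac83\sum_ew_er_e\le3n.$$
Hence at most $9n\tau^{-4}$ cells, over all levels, are not quiet.

Now fix $i$ and $\sigma$, and put $g=g_i(\sigma)$. Choose $k$ with $2^k\le\tau\sqrt g<2^{k+1}$. Let $\mathcal K$ be the level-$k$ cell of $i$, and let $u$ be its center.

*Step 2: a quiet cell gives a small response.* Suppose that $\mathcal K$ is quiet, so that $w(\partial\mathcal K)\le4\tau^2/g$. Put $\phi=H(\sigma)\mathbf e_i$ and $a=\|\psi_{\mathbf e_i}(\sigma)\|\le1$. Then
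$$\phi_i=g,\qquad\phi^TL\phi=a^2g,\qquad\sigma\|\phi\|^2=(1-a^2)g.$$
Sum the equation $(\sigma I+L)\phi=\mathbf e_i$ over $\mathcal K$. Cauchy–Schwarz gives
$$\sigma\sum_{j\in\mathcal K}\phi_j\ge1-\sqrt{w(\partial\mathcal K)\,\phi^TL\phi}\ge1-2\tau a.$$
For $j\in\mathcal K$ we also have $|\phi_j-g|\le\varrho(i,j)\,a\sqrt g\le2\tau ag$. It follows that $\sigma\|\phi\|^2\ge(1-2\tau a)^2g$. Thus $1-a^2\ge1-4\tau a$, and so $a\le4\tau$.

*Step 3: each other cell needs few balls.* For $b=\mathbf e_i-\mathbf e_u$, both $\|L^{1/2}H(\sigma)b\|$ and $|\sqrt{g_u(\sigma)}-\sqrt g|$ are at most $\sqrt{g_b(\sigma)}\le\varrho(i,u)\le\tau\sqrt g$. Therefore
$$\|\psi_{\mathbf e_i}(\sigma)-\psi_{\mathbf e_u}(\sigma)\|\le2\tau,\qquad2^{k-1}/\tau\le\sqrt{g_u(\sigma)}\le2^{k+2}/\tau.$$
For $\sigma\le\sigma'$, diagonalizing $L$ shows that
$$\|L^{1/2}(H(\sigma)-H(\sigma'))\mathbf e_u\|^2\le g_u(\sigma)-g_u(\sigma').$$
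Hence $\|\psi_{\mathbf e_u}(\sigma)-\psi_{\mathbf e_u}(\sigma')\|\le2\tau$ whenever $g_u(\sigma')\ge(1-\tau^2)g_u(\sigma)$. For a given cell, the relevant values of $g_u$ lie within a factor $64$ of one another. So $O(\tau^{-2})$ balls of radius $4\tau$ cover all responses assigned to that cell.

The three steps cover $\Psi_1$ by $O(n\tau^{-6})$ balls of radius $4\tau$. Lemma 2(a) completes the proof. ∎

### D. All ports at all frequencies

**Theorem 1.** Every connected network satisfies $\kappa(\Psi)=O(n)$.

*Proof.* Let $s\in\Sigma$ and $\sigma=|s|$. We have
$$H(s)=\big[(\sigma/s)I+(1-\sigma/s)F(s)\big]H(\sigma).$$
Hence the node-port responses lie in $3\operatorname{hull}(\Psi_1\cup F\Psi_1)$.

Now let $b=\mathbf e_i-\mathbf e_j$. If $g_b(\sigma)\ge r_{ij}/2$, then the identity $L^{1/2}H(s)b=F(s)L^{\dagger/2}b$ shows that $\psi_b(s)\in\sqrt2\operatorname{hull}(F\Psi_0)$.

Suppose instead that $g_b(\sigma)<r_{ij}/2$. The Schur complement of $\sigma I+L$ onto $\{i,j\}$ has the form
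$$\begin{pmatrix}c+a&-c\\-c&c+a'\end{pmatrix},\qquad c\ge0,\quad a,a'>0.$$
The inverse of the eliminated block is entrywise nonnegative and entrywise nonincreasing in $\sigma$. Thus $c$ is at most its value $1/r_{ij}$ at $\sigma=0$. Inverting the displayed matrix gives
$$\frac1{g_b(\sigma)}=c+\frac1{1/a+1/a'},\qquad g_i(\sigma)\le\frac1a,\qquad g_j(\sigma)\le\frac1{a'}.$$
Since $c\le1/(2g_b(\sigma))$, we obtain $g_i(\sigma)+g_j(\sigma)\le2g_b(\sigma)$. So $\psi_b(s)$ is a combination of $\psi_{\mathbf e_i}(s)$ and $\psi_{\mathbf e_j}(s)$ whose coefficients have absolute sum at most $2$.

In all cases $\Psi\subset6\operatorname{hull}(F\Psi_0\cup\Psi_1\cup F\Psi_1)$. Apply Lemmas 2–4. ∎

## V. Link Elimination and Reweighting

This section shows how to remove links while preserving all bilinear forms on a family of cost $O(n)$. Graphs here need not be connected.

### A. Initial data for the barrier

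**Lemma 5.** For every integer $k\ge2$, there are weights $0\le w'\le w$ that differ from $w$ on at most $kn$ links and satisfy $w'_e\le d'_i/k$ whenever $i\in e$.

*Proof.* Start with $w'=0$ and a working copy of the graph. Repeatedly delete from the copy any node with fewer than $k$ links. If nodes remain, transfer the smallest remaining weight from every remaining link to $w'$, drop the exhausted links, and repeat.

The weights differ only on links deleted together with a node, and there are at most $kn$ of these. Also, $w'$ is a nonnegative combination of unweighted graphs of minimum degree at least $k$. Each of these graphs satisfies the required linear inequalities. ∎

**Lemma 6.** For every $\theta\in(0,1/2]$ there is $k$ with the following property. Suppose that a nonempty graph satisfies $w_e\le d_i/k$ whenever $i\in e$. Let $X=\operatorname{range}L$ and $v_e=\sqrt{w_e}L^{\dagger/2}b_e$, so that $\sum_ev_ev_e^T=I$ on $X$. Then there are operators $Z$ and $B_e$ on $X$, with $\operatorname{rank}B_e\le3$, such that:

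(a) $I\preceq Z\preceq I/\theta$ and $\operatorname{Tr}Z\le2n$;

(b) $Z^{-1}+(1-\theta)\sum_eB_e^TZB_e/\|v_e\|_Z^2=I$;

(c) $\sum_eh_eB_e=\sum_eh_ev_ev_e^T$ whenever $\sum_{e\ni i}h_ew_e=0$ for all $i$.

*Proof.* Discard isolated nodes, leaving $n'\le n$ nodes, and set $f_i=L^{1/2}\mathbf e_i/d_i$. For $I\preceq Z\preceq I/\theta$, define $N(Z)$ by
$$z^TN(Z)z=\min_{c\in\mathbb R^{n'}}\sum_{e=\{i,j\}}\frac{\|v_ev_e^Tz-w_e(c_if_i+c_jf_j)\|_Z^2}{\|v_e\|_Z^2}.\tag{3}$$
This is a squared distance from a fixed subspace, in a Euclidean norm that depends continuously on $Z$. Hence $N(Z)$ is continuous. Taking $c=0$ shows that $0\preceq N(Z)\preceq I$.

By Brouwer's theorem, the map $Z\mapsto(I-(1-\theta)N(Z))^{-1}$ has a fixed point $Z$. For this $Z$, choose a minimizer in (3) that is linear in $z$, say $c_i=\tilde f_i^Tz$. Put
$$B_e=v_ev_e^T-w_e(f_i\tilde f_i^T+f_j\tilde f_j^T).$$
Properties (b) and (c) follow. It remains to bound the trace.

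Let $z_e=L^{\dagger/2}b_e$ with $b_e=\mathbf e_i-\mathbf e_j$, and let $\ell_e=z_e-f_i+f_j$. We have
$$z_e^Tf_i=\|f_i\|^2=\frac1{d_i},\qquad-z_e^Tf_j=\|f_j\|^2=\frac1{d_j},\qquad f_i^Tf_j=-\frac{w_e}{d_id_j}.$$
Consequently $\|f_i\|,\|f_j\|\le\|z_e\|$. Since $\sum_ew_e^2/(d_id_j)\le n/(2k)$, we also have
$$\sum_ew_e\|\ell_e\|^2=\dim X-n'+2\sum_e\frac{w_e^2}{d_id_j}\le\frac nk.$$

Substitute $c_i=f_i^Tz$ in (3). With $D_e=z_ez_e^T-f_if_i^T-f_jf_j^T$, this gives
$$\operatorname{Tr}(ZN(Z))\le\sum_ew_e\frac{\|Z^{1/2}D_eZ^{1/2}\|_F^2}{\|z_e\|_Z^2}.$$
The matrix $D_e$ differs from $-(f_if_j^T+f_jf_i^T)$ by $O(\|z_e\|\|\ell_e\|)$ in Frobenius norm. Furthermore,
$$\|Z^{1/2}(f_if_j^T+f_jf_i^T)Z^{1/2}\|_F^2\le\tfrac12\big(\|f_i\|_Z^2+\|f_j\|_Z^2\big)^2+2(f_i^TZf_j)^2,$$
and $\|f_i\|_Z^2+\|f_j\|_Z^2=\|z_e-\ell_e\|_Z^2+2f_i^TZf_j$. With constants depending on $\theta$, it follows that
$$\operatorname{Tr}(ZN(Z))\le\tfrac12\operatorname{Tr}Z+O\Big(\sum_ew_e\|z_e\|\|\ell_e\|+\sum_ew_e|f_i^TZf_j|\Big).$$

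By Cauchy–Schwarz, the first sum is at most $n/\sqrt k$. For the second, let $D=\operatorname{diag}(d_i)$. The matrix with entries $\sqrt{d_id_j}\,f_i^TZf_j$ is $D^{-1/2}L^{1/2}ZL^{1/2}D^{-1/2}$. It has norm at most $2/\theta$, and hence Frobenius norm at most $2\sqrt n/\theta$. Cauchy–Schwarz then bounds the second sum by $2n/(\theta\sqrt k)$.

For large $k$ we conclude that $\operatorname{Tr}(ZN(Z))\le\frac12\operatorname{Tr}Z+\theta n$. Multiplying (b) by $Z$ and taking traces gives
$$\operatorname{Tr}Z\le n+\tfrac{1-\theta}2\operatorname{Tr}Z+\theta n,$$
that is, $\operatorname{Tr}Z\le2n$. ∎

### B. Bilinear constraints

**Lemma 7.** Let $u_1,\dots,u_m$ lie in a real Euclidean space of dimension at most $n$, with $\|u_e\|^2\le\alpha$ and $\sum_eu_eu_e^T\preceq\alpha'I$. Let $\mathcal Y$ be a finite family in this space with $\sum\|y\|^8\le n$, and let $t>0$. There is a subspace $V_0\subset\mathbb R^m$ of codimension at most $t$ such that the orthogonal projections $a_{yy'}$ of the vectors $((u_e^Ty)(u_e^Ty'))_e$ onto $V_0$ satisfy
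$$\sum_{y,y'\in\mathcal Y}\|a_{yy'}\|^8=O\big((\alpha\alpha'n)^4/t^3\big).$$

*Proof.* The matrix $Y=\sum\|y\|^6yy^T$ has trace at most $n$. Let $P_0$ be its spectral projection for $[0,2)$, and let $P_l$ be the one for $[2^l,2^{l+1})$ when $l\ge1$. Then $\operatorname{rank}P_l\le n2^{-l}$. Define linear maps by
$$T_{ll'}(y\otimes y')=\big((u_e^TP_ly)(u_e^TP_{l'}y')\big)_e.$$
With $A=\alpha\alpha'n$ and $c=\max(l,l')$,
$$\|T_{ll'}\|_F^2=\sum_e\|P_lu_e\|^2\|P_{l'}u_e\|^2\le A2^{-c}.$$

Let $c_0=\sum_{l,l'\ge0}2^{-\max(l,l')/2}$. At most $t2^{-c/2}/c_0$ squared singular values of $T_{ll'}$ exceed $c_0A2^{-c/2}/t$. Let $V_0$ be the orthogonal complement of the corresponding left singular vectors, for all $l,l'$. Its codimension is at most $t$. If $P$ is the projection onto $V_0$, then
$$\begin{aligned}\sum_{y,y'}\|PT_{ll'}(y\otimes y')\|^8&\le\|PT_{ll'}\|^6\sum_e(u_e^TP_lYP_lu_e)(u_e^TP_{l'}YP_{l'}u_e)\\&\le\big(c_0A2^{-c/2}/t\big)^3\cdot2^{2c+2}\cdot A2^{-c}\\&=O\big(2^{-c/2}A^4/t^3\big).\end{aligned}$$
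Sum over $l,l'$ by Minkowski's inequality in $\ell_8$. ∎

### C. One round of elimination

**Proposition 1.** For every $\eta\in(0,1]$ and $K\ge1$ there are $\delta_*,C_*>0$ with the following property. Let $0<\delta\le\delta_*$, and let a graph have at most $Kn/\delta^2$ links. Suppose we are given at most $n$ linear functionals of the weights, and a finite family $\Phi\subset\mathbb R^n$ with $\sum_{\phi\in\Phi}(\phi^TL\phi)^4\le n$. Then some reweighted subgraph with at most $(2+\eta)n/\delta^2$ links preserves the weighted degrees and the given functionals, and satisfies
$$-\delta L\preceq\hat L-L\preceq\delta L,\qquad|\phi^T(\hat L-L)\phi'|\le C_*\delta^2\quad(\phi,\phi'\in\Phi).$$

*Proof.* Choose $\theta\in(0,1/2]$ so that $\gamma=(1+\theta)^3/(1-\theta)$ satisfies $2\gamma+3\theta\le2+\eta$. Set
$$\mu=n/\delta^2,\qquad\beta=\theta^2/30,\qquad\Lambda=K/\beta.$$
In this proof, implicit constants depend only on $\theta$ and $K$, and $\delta$ is sufficiently small in terms of them.

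Apply Lemma 5 with the $k$ of Lemma 6. The weights $w-w'$ occupy at most $kn\le\theta\mu$ links. We set them aside and restore them at the end. Since $L'\preceq L$, it suffices to treat $w'$, which we may assume is nonzero and which we rename $w$. Take $X$, $v_e$, $Z$, and $B_e$ from Lemma 6.

*Step 1: coordinates.* Put
$$p_e=\min\{1,\ \gamma\|v_e\|_Z^2/\delta^2+\theta/K\}.$$
Then $\sum_ep_e\le(2\gamma+\theta)\mu$. Links with $p_e=1$ are left unchanged. Let $\mathcal F$ be the set of the other links, over which all sums on $e$ now run. A vector $x\in[0,1]^{\mathcal F}$ represents the weights $w_ex_e/p_e$. Define
$$u_e=\frac{v_e}{\sqrt{p_e}},\qquad E(x)=\sum_e(x_e-p_e)u_eu_e^T,$$
$$\bar B_e=\frac{B_e}{\delta p_e},\qquad N_e=(1+\theta)^3\bar B_e^TZ\bar B_e.$$
Lemma 6(b) and the bound $p_e\ge\theta/K$ give
$$\sum_ep_eN_e\preceq I-Z^{-1},\qquad\sum_e\operatorname{Tr}N_e=O(\delta^2\mu).\tag{4}$$

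We have $\|u_e\|^2\le\delta^2$ and $\sum_eu_eu_e^T\preceq(K/\theta)I$. Apply Lemma 7 to $\mathcal Y=L^{1/2}\Phi$ with $t=\beta\mu$. It gives $\sum\|a_{yy'}\|^8=O(\delta^{16}\mu)$. Denote the vectors $a_{yy'}/(C_*\delta^2)$ by $a_l$, with $C_*$ so large that
$$\sum_l\|a_l\|^8\le\beta\mu/(112\Lambda)^4.\tag{5}$$
Let $V$ consist of the $h\in V_0$ with $\sum_eh_e=0$ for which the weight changes $w_eh_e/p_e$ preserve the degrees and the given functionals. Its codimension is at most $\beta\mu+2n+1\le2\beta\mu$.

*Step 2: the potential.* Define
$$Q_\pm(x)=I\pm E(x)/\delta-\sum_ex_e(1-x_e)N_e,\qquad R_\pm=Q_\pm^{-1}.$$
By (4), $Q_\pm(p)\succeq Z^{-1}$, so $R_\pm(p)\preceq Z$.

The space $X_e=\operatorname{range}B_e+\operatorname{range}B_e^T$ has dimension at most $6$. A fine enough net of its $Z$-unit sphere is therefore a set $\mathcal U_e$ of $O(1)$ vectors with the following property. Any positive semidefinite form that is at most $1+\theta/2$ on $\mathcal U_e$ is at most $(1+\theta)\|\cdot\|_Z^2$ on $X_e$.

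Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[1+\theta/2,\infty)$. Minimize
$$\begin{aligned}U(x)={}&\sum_ex_e(1-x_e)+\Lambda\sum_l\big(a_l^T(x-p)\big)^8\\&+\sum_\pm\Big[\operatorname{Tr}R_\pm+\Lambda\sum_e\sum_{z\in\mathcal U_e}\chi(z^TR_\pm z)\Big]\end{aligned}$$
subject to
$$x\in[0,1]^{\mathcal F},\qquad x-p\in V,\qquad|a_l^T(x-p)|\le1\ \text{ for all }l,\qquad Q_\pm(x)\succ0.$$
The point $p$ is feasible, with $U(p)\le K\mu/4+4n\le K\mu$. All terms are nonnegative, and the traces make the sublevel sets compact. So a minimizer $x$ exists, and $U(x)\le K\mu$.

Feasibility gives $\|E(x)\|\le\delta$ and the required bilinear bounds. We claim that at most $\theta\mu$ coordinates of $x$ lie in $(0,1)$. Since $\sum x_e=\sum p_e$, the claim bounds the total number of links by $(2\gamma+3\theta)\mu$, which proves the proposition.

*Step 3: usable coordinates.* Suppose that the claim fails. The bound $U(x)\le K\mu$ has three consequences:

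- $\sum_l(a_l^T(x-p))^8\le\beta\mu$;
- at most $\beta\mu$ of the constraints $|a_l^T(x-p)|\le1$ are tight;
- for all but $\beta\mu$ links $e$, both forms $R_\pm$ are at most $(1+\theta)Z$ on $X_e$.

By (4), all but $O(\delta\mu)\le\beta\mu$ links also satisfy $\|N_e\|\le\delta$. Hence there is a set $\mathcal A$ of at least $\theta\mu/2$ fractional coordinates that have both of these properties.

For $e\in\mathcal A$, put $C_e^\pm=\pm\bar B_e-(1-2x_e)N_e$. Its range lies in $X_e$. Moreover,
$$\|N_ez\|_Z^2\le(\delta/\theta)\,z^TN_ez=O(\delta)\|\bar B_ez\|_Z^2.$$
For small $\delta$ it follows that
$$(C_e^\pm)^TR_\pm C_e^\pm\preceq(1+\theta)^2\bar B_e^TZ\bar B_e=N_e/(1+\theta).\tag{6}$$

Let $h\in V$ be supported on $\mathcal A$, and let dots denote derivatives at $x$ in the direction $h$. Lemma 6(c) gives $\dot Q_\pm=C_\pm(h):=\sum_eh_eC_e^\pm$, and this matrix is symmetric. Suppressing the sign,
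$$\dot R=-RC(h)R,\qquad\tfrac12\ddot R=R\Big(C(h)^TRC(h)-\sum_eh_e^2N_e\Big)R.$$
Therefore $\frac12\ddot U=-\|h\|^2+\mathcal Q_1+\mathcal Q_2+\mathcal Q_3$, where
$$\begin{aligned}\mathcal Q_1&=28\Lambda\sum_l\big(a_l^T(x-p)\big)^6(a_l^Th)^2,\\\mathcal Q_2&=\frac\Lambda2\sum_{\pm,e,z}\chi''(z^TRz)\,\big(z^TRC(h)Rz\big)^2,\\\mathcal Q_3&=\sum_\pm\operatorname{Tr}\Big[S_\pm\Big(C(h)^TRC(h)-\sum_eh_e^2N_e\Big)\Big].\end{aligned}$$
Here $S_\pm=R\big(I+\Lambda\sum_{e,z}\chi'(z^TRz)zz^T\big)R\succeq0$. We regard these three expressions as quadratic forms on all of $\mathbb R^{\mathcal A}$.

*Step 4: a direction of negative curvature.* By Hölder's inequality and (5), the trace of $\mathcal Q_1$ is at most $\beta\mu/4$. So $\mathcal Q_1\le\|h\|^2/4$ on a subspace of codimension at most $\beta\mu$.

Only vectors with $z^TRz\le2$ contribute to $\mathcal Q_2$, and there are $O(\mu)$ of them. For each sign, the map $h\mapsto(z^TRC(h)Rz)_z$ is a composition of two linear maps. The first is $h\mapsto R^{1/2}C(h)R^{1/2}$. By (6) and (4), its squared Frobenius norm is at most
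$$\sum_{e\in\mathcal A}\operatorname{Tr}(RN_e)\le\frac2\theta\sum_e\operatorname{Tr}N_e=O(\delta^2\mu),$$
where we used $\operatorname{range}N_e\subset X_e$. The second takes inner products with the matrices $R^{1/2}zz^TR^{1/2}$, and has squared Frobenius norm $O(\mu)$. The singular values of the composition therefore sum to $O(\delta\mu)$, so all but $\beta\mu$ of them are $O(\delta)$. Thus $\mathcal Q_2\le O(\delta^2)\|h\|^2\le\|h\|^2/4$ on a subspace of codimension at most $2\beta\mu$.

Finally, write $\mathcal Q_3=h^TGh-\sum_et_eh_e^2$, where $G\succeq0$ and $t_e=\sum_\pm\operatorname{Tr}(S_\pm N_e)$. By (6), $G_{ee}\le t_e/(1+\theta)$. With $D=\operatorname{diag}(t_e+1/4)$, the matrix $D^{-1/2}GD^{-1/2}$ has trace at most $|\mathcal A|/(1+\theta)$. Hence $\mathcal Q_3\le\|h\|^2/4$ on a subspace of dimension at least
$$\frac{\theta|\mathcal A|}{1+\theta}\ge\frac{\theta^2\mu}4.$$

Intersect this subspace with the two previous ones, with $V$, and with the orthogonal complement of the tight $a_l$. This imposes at most $6\beta\mu=\theta^2\mu/5$ conditions, so some $h\ne0$ remains. Small steps from $x$ along $h$ and $-h$ are feasible, and $\frac12\ddot U\le-\|h\|^2/4<0$. This contradicts minimality. ∎

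## VI. Abstraction with Guaranteed Bounds

### A. An intrinsic tradeoff

We first show that port error of order $1/d$ is the best one can ask for.

**Theorem 2.** Let $d\ge1$ and $n\ge25d$, and let $L=M_n$, the Laplacian of the complete graph with weights $1/n$. Every network with at most $dn/2$ links satisfies $\operatorname{err}(L,\hat L)\ge1/(10d)$.

*Proof.* Work at $s=1$, where $H=\frac12I+\frac1{2n}\mathbb 1\mathbb 1^T$ and $g_i\le1$. If the assertion fails, every entry of $\hat H$ is within $1/(10d)$ of the corresponding entry of $H$. In particular, $0.4\le\hat H_{ii}\le0.62$.

The entries of $\hat H$ are nonnegative, and $(I+\hat L)\hat H=I$. Hence
$$\hat H_{ii}\ge\frac1{1+\hat d_i},\qquad\hat H_{ij}\ge\frac{\hat w_{ij}}{1+\hat d_i}\hat H_{jj}.$$
The first inequality gives $\hat d_i/(1+\hat d_i)\ge0.38$. Choose a node $i$ with at most $d$ neighbors, and let $\{i,j\}$ be its heaviest link. Then $\hat H_{ij}\ge0.152/d$, whereas $H_{ij}\le0.02/d$. This is a contradiction. ∎

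### B. Existence

We now prove the main result.

**Theorem 3.** For every $\eta\in(0,1]$ there is a constant $C=C(\eta)$ with the following property. Let $\mathfrak N(L)$ be a connected undirected network, let $d\ge C$, and put $\epsilon=(2+\eta)/\sqrt d$. Then there is a network $\mathfrak N(\hat L)$ on a subset of the original links, with the same weighted degrees, such that:

(i) $\mathfrak N(\hat L)$ is an $(\epsilon,d)$-abstraction of $\mathfrak N(L)$;

(ii) for all ports $b,b'$ and all $s\in\Sigma$,
$$|b^T(H(s)-\hat H(s))b'|\le\frac Cd\sqrt{g_b(|s|)\,g_{b'}(|s|)};$$

(iii) for every real $q\ge1$,
$$0\le\frac{\zeta_q(\hat L)-\zeta_q(L)}{\zeta_q(\hat L)}\le\Big(1+\frac q2\Big)\frac{(2+\eta)^2}d.$$

*Proof.* Apply Theorem 1, take real and imaginary parts, and rescale. This gives a countable family $\mathcal Y\subset\mathbb R^n$ with $\sum\|y\|^8\le n$ and $\Psi\subset c\operatorname{hull}\mathcal Y$, for an absolute constant $c$. Fix for now a finite subfamily $\mathcal Y'$, and let $\Phi=\frac12L^{\dagger/2}\mathcal Y'$. This $\Phi$ satisfies the hypothesis of Proposition 1 for every Laplacian $L'\preceq4L$.

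Let $\mathbf u_2,\dots,\mathbf u_n$ be orthonormal eigenvectors of $L$ for its positive eigenvalues. In every application of Proposition 1 we preserve the functionals $L'\mapsto\mathbf u_k^TL'\mathbf u_k$.

Set $\delta_0=(2+\eta/2)/\sqrt d$, and $\delta_l=2^{-l}\eta\delta_0/20$ for $l\ge1$. For some $l\ge1$, the original graph has at most $12n/\delta_l^2$ links. Proposition 1, with parameters $1$ and $K=12$, reduces this number to $3n/\delta_l^2$. When $l\ge2$, this equals $12n/\delta_{l-1}^2$. Continue down through level $1$. Then apply the proposition once more, with $\delta_0$, the given $\eta$, and $K=4800/\eta^2$. The final number of links is at most
$$\frac{(2+\eta)\,dn}{(2+\eta/2)^2}\le\frac{dn}2.$$

The sum $\varsigma$ of the $\delta_l$ used is at most $(2+5\eta/8)/\sqrt d$. Every intermediate Laplacian lies between $(1-\varsigma)L$ and $e^\varsigma L$. For large $d$, this justifies the use of $\Phi$ in every round and proves (2).

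Below, constants depend on $\eta$. The bilinear errors add up to $O(\sum_l\delta_l^2)=O(1/d)$. In the notation of Lemma 1, we have thus obtained
$$|y^TEy'|=O(1/d)\qquad(y,y'\in\mathcal Y'),\tag{7}$$
with a constant independent of $\mathcal Y'$. The weight vectors that satisfy the support bound, the linear constraints, and (2) form a compact set. By the finite intersection property, one of them satisfies (7) on all of $\mathcal Y$. The bound extends by bilinearity to $c\operatorname{hull}\mathcal Y$, and Lemma 1 gives (ii).

For (iii), work on $\mathbb 1^\perp$. There $\hat L=L^{1/2}(I+E)L^{1/2}$ and $\mathbf u_k^TE\mathbf u_k=0$. Jensen's inequality gives
$$\operatorname{Tr}\hat L^{-q}\ge\sum_k(\mathbf u_k^T\hat L\mathbf u_k)^{-q}=\operatorname{Tr}L^{-q}.$$
The Araki–Lieb–Thirring inequality [14] states that $\operatorname{Tr}(BAB)^q\le\operatorname{Tr}(B^qA^qB^q)$ for $A,B\succeq0$ and $q\ge1$. Apply it with $B=L^{-1/2}$ and $A=(I+E)^{-1}$, and bound $(1+t)^{-q}$ by its chord on $[-\epsilon,\epsilon]$. We obtain
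$$\operatorname{Tr}\hat L^{-q}\le\sum_k\lambda_k^{-q}\,\mathbf u_k^T(I+E)^{-q}\mathbf u_k\le\frac{(1-\epsilon)^{-q}+(1+\epsilon)^{-q}}2\operatorname{Tr}L^{-q}.$$
The last fraction is at most $(1-\epsilon^2)^{-q}\cosh(q\epsilon)\le(1-\epsilon^2)^{-q}e^{q^2\epsilon^2/2}$. Hence
$$\zeta_q(L)/\zeta_q(\hat L)\ge(1-\epsilon^2)e^{-q\epsilon^2/2}\ge1-(1+q/2)\epsilon^2.\qquad∎$$

**Remark 1.** For every $d\ge3$, the conclusion of [1, Thm. 4] can be supplemented by port error $O(1/d)$, with an absolute constant. For $d\ge\max\{C(1/2),16\}$, use Theorem 3 with $\eta=1/2$, noting that $2.5/\sqrt d<\sqrt{8d}/(d+2)$. In the remaining bounded range of $d$, apply Lemma 1 to the abstraction of [1].

### C. Guaranteed performance bounds

In this subsection, $\hat L$ is the abstraction of Theorem 3 and implicit constants depend only on $\eta$. Let $P(t)=\int_0^te^{-2\tau L}d\tau$. This is the state covariance at time $t$ under unit white noise, starting from a deterministic state.

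**Corollary 1.** The following hold for all ports $b,b'$, all real $\omega\ne0$, and all $t>0$.

(a) Frequency response:
$$|b^T(H(\jmath\omega)-\hat H(\jmath\omega))b'|\le O(1/d)\sqrt{|b^TH(\jmath\omega)b|\,|b'^TH(\jmath\omega)b'|}.$$

(b) Transient covariance:
$$|b^T(P(t)-\hat P(t))b'|\le O(1/d)\sqrt{(b^TP(t)b)(b'^TP(t)b')}.$$

(c) Free response: every entry of $e^{-tL}-e^{-t\hat L}$ has modulus $O(1/d)$.

*Proof.* The real and imaginary parts of $1/(\lambda+\jmath\omega)$ have signs that do not depend on $\lambda\ge0$. Their moduli sum to at least $1/(\lambda+|\omega|)$. Thus $g_b(|\omega|)\le\sqrt2\,|b^TH(\jmath\omega)b|$, which gives (a).

Let $\Gamma\subset\Sigma$ be the upward contour formed by the rays $\arg s=\pm3\pi/4$, $|s|\ge1/t$, and the arc $|s|=1/t$ that joins them. Then
$$e^{-tL}=\frac1{2\pi\jmath}\int_\Gamma e^{st}H(s)\,ds,\qquad2P(t/2)=\frac1{2\pi\jmath}\int_\Gamma e^{st}H(s)\,\frac{ds}s.$$
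On $\Gamma$ we have $g_b(|s|)\le g_b(1/t)$. Also, $\int_\Gamma|e^{st}|\,|ds|=O(1/t)$ and $\int_\Gamma|e^{st}|\,|ds|/|s|=O(1)$.

Apply Theorem 3(ii) under both integrals. Part (c) follows from $g_i(1/t)\le t$. Part (b) follows from $g_b(1/t)\le2b^TP(t/2)b$, which is a consequence of $(1-e^{-t\lambda})/\lambda\ge1/(\lambda+1/t)$. ∎

Taking $b=b'$ in (a) shows that both the magnitude and the phase of each port's own transfer function are accurate to $O(1/d)$ at every frequency. We finish by returning to systemic measures.

**Corollary 2.** Let $0<a\le1$, and let $f$ be a norm that is nondecreasing in each coordinate on the nonnegative orthant. Define
$$\rho(L)=f\Big(\big(b^T(L^\dagger)^ab\big)_{b\text{ a pair port}}\Big).$$
Then $|\rho(\hat L)/\rho(L)-1|=O(1/d)$, uniformly in $a$ and $f$.

*Proof.* Theorem 3(ii) gives $|\hat g_b(\sigma)/g_b(\sigma)-1|\le C/d$. For $a=1$, let $\sigma\to0$. For $a<1$, use
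$$\lambda^{-a}=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{\sigma^{-a}}{\sigma+\lambda}\,d\sigma.$$
In both cases every argument of $f$ changes by a factor in $[1-C/d,1+C/d]$. ∎

**Remark 2.** The functions in Corollary 2 are homogeneous systemic measures, because $\lambda^{-a}$ is operator decreasing and operator convex. They include the worst steady-state variance of a pairwise disagreement. Among the measures treated in [1], the local deviation errors are preserved exactly, since they depend only on the degrees. For $2\le p<\infty$, the normalized index of the $\mathcal H_p$ norm is proportional to $\zeta_{p-1}$. Its loss is therefore at most $(p+1)(2+\eta)^2/(2d)$.

## VII. Discussion

A single abstraction attains the optimal order in two senses: $1/\sqrt d$ for the whole class of homogeneous systemic measures, and $1/d$ for the port dynamics at all frequencies. Some restriction on the input and output vectors is necessary. If Theorem 3(ii) held for all vectors, letting $s\to0$ would give (2) with $\epsilon=O(1/d)$, contrary to [2, Sec. 4].

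The constants in our proofs are large, and we do not claim that the leading constant $2$ in Theorem 3(i) is optimal. The construction uses a fixed point and a global minimizer, so it does not provide a fast algorithm. Efficient computation of these abstractions, and an extension to directed couplings, are left open.

## References

[1] M. Siami and N. Motee, "Abstraction of linear consensus networks with guaranteed systemic performance measures," arXiv:1709.01150, 2017.

[2] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, pp. 1704–1721, 2012.

[3] N. Srivastava and L. Trevisan, "An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification," arXiv:1707.06364, 2017.

[4] M. Dinitz, R. Krauthgamer, and T. Wagner, "Towards resistance sparsifiers," in *Proc. APPROX/RANDOM*, 2015, pp. 738–755.

[5] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang, "Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions," arXiv:1805.12051, 2018.

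[6] L. C. Lau, R. Wang, and H. Zhou, "Spectral sparsification by deterministic discrepancy walk," arXiv:2408.06146, 2024.

[7] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," in *Proc. SODA*, 2020.

[8] A. Jambulapati, V. Reis, and K. Tian, "Linear-sized sparsifiers via near-linear time discrepancy theory," in *Proc. SODA*, 2024, pp. 5169–5208.

[9] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, vol. 121, 1999.

[10] A. Jadbabaie, A. Saberi, and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855, 2026.

[11] T. Kathuria, "A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison–Singer conjecture," arXiv:2609.18913, 2026.

[12] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

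[13] M. Thorup and U. Zwick, "Spanners and emulators with sublinear distance errors," in *Proc. SODA*, 2006.

[14] H. Araki, "On an inequality of Lieb and Thirring," *Lett. Math. Phys.*, vol. 19, pp. 167–170, 1990.
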